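\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
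\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}

\title{\bf Sharp Laws of Robustness\\ under Log-Concavity and under a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For covariates with Gaussian concentration, Bubeck and Sellke showed that an
$O(1)$-Lipschitz fit of $n$ noisy samples in $\R^d$ requires a class of complexity
$Q\gtrsim nd$. Peter extended their Lipschitz lower bound to exponentially concentrated
covariates, including log-concave ones, when $Q\le61n$; for $O(1)$-Lipschitz fits his
results give $Q\gtrsim n\sqrt d$. We prove that all normalized log-concave covariates
require $Q\gtrsim nd$, with no logarithmic loss. Using recent preprints on the KLS
problem, we also determine the worst-case tradeoff: the Bubeck--Sellke bound loses a factor
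of order $\sqrt{\min\{Q/n,\log(e+nd/Q)\}}$ when $n\lesssim Q\le nd$ and $n$ is polynomial
in $d$. Next, we show that Peter's main theorem needs no tail assumption: it follows, with
its constant, from a bound on the variance of Lipschitz functions. Finally, we construct
an isotropic measure with a dimension-free Poincar\'e inequality for which $O(n\sqrt d)$
parameters suffice for $O(1)$-Lipschitz interpolation. Exponential concentration therefore
cannot replace log-concavity.
\end{abstract}

\section{Introduction}\label{sec:intro}

How large must a model be to fit noisy data smoothly? The \emph{universal law of
robustness} of \citet{BS} answers this for covariates with Gaussian concentration: up to
logarithms, a member of a $p$-parameter class whose training error on $n$ samples lies
$\eps$ below the noise level has
\begin{equation}\label{eq:BS}
 \Lip(f)\;\gtrsim\;\eps\sqrt{nd/p}\,.
\end{equation}
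\citet{Peter} proved \eqref{eq:BS} under exponential concentration, and hence for
log-concave covariates, as long as $p\lesssim n$. Past this \emph{burn-in} his bound is of
order $\eps n\sqrt d/p$. It forces $n\sqrt d$ parameters for an $O(1)$-Lipschitz fit,
where \eqref{eq:BS} forces $nd$. His example showing that the weaker rate can occur has
exponentially large dimension, and he asks what happens in polynomial dimension.

The answer depends on convexity. For log-concave covariates, the full requirement of $nd$
parameters holds. For general exponentially concentrated covariates, $n\sqrt d$ is the
truth, and it already follows from a second-moment hypothesis.

A union bound over a parameter net cannot give these lower bounds, because the tails of a
single function are too heavy. We estimate the expected maximum over the net directly.
Under a variance bound, we use the fact that a soft maximum of Lipschitz functions is
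itself Lipschitz. Under log-concavity, we use the fact that the maximizer carries little
information about a typical sample point, and follow this information along stochastic
localization.

\subsection{Main Results}

Let $p$, $W$, $J$ be the number of parameters, the diameter and the parameter-Lipschitz
constant of the class (Definition~\ref{def:param}), and put
\begin{equation}\label{eq:Q}
 Q\coloneqq p\log\frac{48WJ}{\eps},\qquad q\coloneqq\frac Qn,\qquad
 \ell\coloneqq\log\Big(e+\frac dq\Big).
\end{equation}
Peter's complexity term is $Q+\log(16/\delta)$, where $\delta$ is the failure
probability; we do not need the second summand.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=2.2em]
\item \textbf{A variance bound suffices (Theorem~\ref{thm:var}).}
If $\Var_\mu f\le c\,\Lip(f)^2/d$ for all bounded Lipschitz $f$, then every below-noise
fit has
\[
 \Lip(f)\;\ge\;\frac{\eps\sqrt{d/c}}{78\sqrt q+22\,q}\,.
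\]
This contains the main theorem of \citet[Theorem~4.7]{Peter}, including its constant, and
it applies to covariates with no third moment.

\item \textbf{Log-concave covariates need no burn-in (Theorem~\ref{thm:lc},
Corollary~\ref{cor:nd}).}
If $\mu$ is log-concave with $\norm{\Cov(\mu)}_\op\le\kappa/d$, then at every $q$
\begin{equation}\label{eq:sharp}
 \Lip(f)\;\gtrsim\;\eps\sqrt{\frac{nd}{\kappa\,Q\,\min\{1+q,\ \ell\}}}\,.
\end{equation}
The loss relative to \eqref{eq:BS} is bounded both for $Q\lesssim n$ and for $Q\gtrsim nd$.
In particular, an $O(1)$-Lipschitz fit needs $Q\gtrsim nd$.

\item \textbf{Both rates are optimal (Propositions~\ref{prop:exp} and~\ref{prop:torus}).}
Let $n$ be polynomial in $d$. A product of exponential laws attains \eqref{eq:sharp} for
$1\lesssim q\le d$. Measures with a Poincar\'e inequality attain the rate in (A) for
$1\lesssim q\le\sqrt d$. This answers the question on moderate dimension in
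\citet[Section~5]{Peter}.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & covariate hypothesis & loss relative to $\eps\sqrt{nd/Q}$ & $\Lip=O(1)$ forces\\
\midrule
\citet{BS} & Gaussian concentration & $1$ & $Q\gtrsim nd$\\
\citet{Peter} & exponential concentration & $\sqrt{1+q}$ & $Q\gtrsim n\sqrt d$\\
\citet{Peter}$^*$ & log-concave & $\sqrt{1+q}$ & $Q\gtrsim n\sqrt d$\\
\midrule
Thm.~\ref{thm:var} & variance bound & $\sqrt{1+q}$ (optimal) & $Q\gtrsim n\sqrt d$\\
Thm.~\ref{thm:lc}(i) & log-concave & $\ell$ & $Q\gtrsim nd$\\
Thm.~\ref{thm:lc}(iii)$^*$ & log-concave & $\sqrt{\min\{1+q,\ell\}}$ (optimal) & $Q\gtrsim nd$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude, with $c$ and $\kappa$ fixed, and $\eps$ fixed in the last
column. Starred rows use results that are available as preprints.}
\label{tab:results}
\end{table}

\paragraph{Scope and external inputs.}
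Table~\ref{tab:results} summarizes the comparison. The only sample condition in our lower
bounds is $n\eps^2\ge2^{12}\log(16/\delta)$. The exact form \eqref{eq:sharp} uses two
theorems from 2026 preprints, stated in Fact~\ref{fact:new}. Results (A) and (C), and the
conclusion $Q\gtrsim nd$ in (B), use only published results.

\subsection{Related Work}

The law was conjectured for two-layer networks by \citet{BLN}; see \citet{Shmalo} for
recent progress with unbounded weights. \citet{BS} remarked that a Poincar\'e inequality
gives the rate $n\sqrt d/p$, which Proposition~\ref{prop:torus} shows to be best possible.
\citet{WHZ} treat arbitrary bounded covariates, without the factor $\sqrt d$, and
\citet{PeterMod} treats mixtures, vector outputs and dependent data under isoperimetry.
The hypothesis in (A) is a bound on the spread constant of \citet{ABS}.

The closest work to (B) is that of \citet{Braz}, which extends a Gaussian comparison of
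\citet{EL}. His Theorem~10.1 shows that an isotropic log-concave measure has log-Sobolev
constant $O(\log(ed/\eta))$ on a convex set of measure $1-\eta$, and his Corollary~10.3
applies this to finite families of Lipschitz functions. Combined with the argument of
Bubeck and Sellke, this theorem leads to \eqref{eq:BS} with a loss of
$\sqrt{\log(ed/\eps)}$, and so to $Q\gtrsim nd/\log d$ for fixed $\eps$. His Corollary~1.3
has the finer logarithm $\log(ed/q)$ for convex test functions, which covers maxima of
linear functions. We obtain the finer logarithm for arbitrary Lipschitz families, and this
is what removes $\log d$ from the parameter count.

Our proof of (B) uses the stochastic localization of \citet{Eldan}, in the form of
\citet{LV}, read as a Gaussian channel \citep{EAM}. Bounding the bias of a selected
function by mutual information goes back to \citet{RZ} and \citet{XR}. The eigenvalue
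estimate in Lemma~\ref{lem:eig} follows the method of \citet{Guan}, developed further by
\citet{KL25}; we give a continuous-time version with the exponents we need.
Proposition~\ref{prop:torus} uses an idea of \citet{KN}: a quotient whose dual code has
large distance has a large spectral gap.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

We write $\norm\cdot$ for the Euclidean norm, $\mu(f)=\int f\,d\mu$, and
$\tau(u)=\max(-1,\min(1,u))$. A function is \emph{centered} if $\mu(f)=0$. Mutual
information $I(\cdot\,;\cdot)$ and relative entropy $\mathrm{KL}$ are in nats. The letter
$C$ denotes absolute constants that may change from line to line. Log-concave measures are
assumed to have a density. Such a measure is \emph{$t$-strongly log-concave} if its
density times $e^{t\norm x^2/2}$ is log-concave.

\subsection{Concentration and Parametrized Classes}

\begin{definition}[$c$-variance bound]\label{def:var}
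A probability measure $\mu$ on $\R^d$ satisfies the \emph{$c$-variance bound} if
$\Var_\mu f\le c/d$ for every bounded $1$-Lipschitz $f$.
\end{definition}

Peter's \emph{$c$-exponential concentration} asks that
$\mu\{|f-\mu(f)|\ge t\}\le2e^{-t\sqrt{d/c}}$ for the same functions. Integrating the tail
gives the $4c$-variance bound. There is no converse: if one coordinate of $N(0,\Id/d)$ is
replaced by an arbitrary independent variable of variance $1/d$, the $2$-variance bound
holds by the Efron--Stein inequality.

The \emph{Poincar\'e constant} $C_P(\mu)$ is the least constant such that
$\Var_\mu f\le C_P(\mu)\,\mu(|\nabla f|^2)$ for locally Lipschitz $f\in L^2(\mu)$, where
$|\nabla f|$ is the local slope. A bound $C_P(\mu)\le c/d$ implies $O(c)$-exponential
concentration \citep{BL}.

\begin{definition}[$(p,J,W)$-parametrization]\label{def:param}
A class $\cF=\{f_w:w\in\cW\}$ of functions $\R^d\to\R$ has a
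\emph{$(p,J,W)$-parametrization}, with $W,J\ge1$, if $\cW\subseteq\R^p$ has diameter at
most $W$ in some norm $|\cdot|$ and $\norm{f_w-f_{w'}}_\infty\le J|w-w'|$ for all
$w,w'\in\cW$.
\end{definition}

\subsection{Probabilistic Toolbox}

Besides the bounded differences inequality and the contraction principle \citep{BLM}, we
use the following results.

\begin{fact}[Strong log-concavity]\label{fact:strong}
Let $\nu$ be $t$-strongly log-concave, $t>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $C_P(\nu)\le1/t$, so $\Cov(\nu)\preceq\Id/t$. Moreover
$\nu'(f)-\nu(f)\le\sqrt{2\,\mathrm{KL}(\nu'\,\|\,\nu)/t}$ for every probability measure
$\nu'$ and bounded $1$-Lipschitz $f$ \citep{BGL}.
\item $C_P(\nu)\le\sqrt{\norm{\Cov(\nu)}_\op/t}$ \citep[Theorem~1.3]{Klartag}.
\end{enumerate}
\end{fact}

\begin{fact}[Stochastic localization; \citealp{LV,KL22}]\label{fact:loc}
Let $X\sim\mu$ be log-concave with compact support, let $B$ be an independent standard
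Brownian motion, and put $Y_t=tX+B_t$. The law $\mu_t$ of $X$ given $(Y_s)_{s\le t}$ has
$\mu$-density proportional to $e^{\inner{Y_t}x-t\norm x^2/2}$. Thus it depends only on
$Y_t$ and is $t$-strongly log-concave. Let $a_t$ and $A_t$ be its mean and covariance.
Then $\widetilde B_t=Y_t-\int_0^ta_s\,ds$ is a Brownian motion in the filtration of $Y$,
and for bounded $f$,
\[
 d\mu_t(f)=\inner{\Cov_{\mu_t}(f(x),x)}{d\widetilde B_t},\qquad
 dA_t=\int(x-a_t)^{\otimes2}\inner{x-a_t}{d\widetilde B_t}\,\mu_t(dx)-A_t^2\,dt .
\]
\end{fact}

\begin{fact}[I-MMSE identity; \citealp{GSV}]\label{fact:immse}
For any bounded random vector $X$ and $Y_t=tX+B_t$ as above,
$I(X;Y_T)=\frac12\int_0^T\E\norm{X-\E[X\,|\,Y_t]}^2\,dt$.
\end{fact}

\begin{fact}[Sparse codes; {\citealp[Chapter~2]{Gallager}}]\label{fact:code}
There are $\delta_0>0$ and $k_0$ with the following property. For every multiple
$k\ge k_0$ of $6$ there is a matrix $H\in\{0,1\}^{(k/2)\times k}$, with three ones in each
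column and six in each row, such that every nonzero $\xi\in\mathbb F_2^k$ with $H\xi=0$ has
at least $\delta_0k$ nonzero entries.
\end{fact}

The last fact comes from preprints. It is needed only for parts (ii) and (iii) of
Theorem~\ref{thm:lc}.

\begin{fact}[Third moments and KLS]\label{fact:new}
Let $X\sim\nu$ be log-concave with mean $0$ and covariance $\Id$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\norm{\E[\inner X\theta\,X\otimes X]}_{\mathrm{HS}}^2\le8$ for every unit vector
$\theta$ (\citealp[Theorem~1.2 and the proof of Theorem~1.1]{Letwin}; see also
\citealp[Eq.~(11)]{BKL}).
\item $C_P(\nu)\le C$ (\citealp[Theorem~1.1]{BKL}; see also \citealp{SZ,Milman}).
\end{enumerate}
\end{fact}

\section{Reduction to an Expected Maximum}\label{sec:reduction}

The truncation, loss expansion and net in this section are those of \citet{BS}. As in
their generalization bounds, we apply bounded differences to the supremum over the class.
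The covariates then enter only through one expectation.

\subsection{The Regression Model}

\begin{assumption}\label{ass:model}
The pairs $(x_i,y_i)_{i\le n}$ are i.i.d.\ in $\R^d\times[-1,1]$ with $x_i\sim\mu$. Put
$g(x)=\E[y\,|\,x]$, $z_i=y_i-g(x_i)$ and $\sigma^2=\E z_i^2$. The class $\cF$ has a
$(p,J,W)$-parametrization, and $\eps\in(0,\sigma^2]$ and $\delta\in(0,1)$ satisfy
$n\eps^2\ge2^{12}\log(16/\delta)$.
\end{assumption}

Note that $|z_i|\le2$, $\E[z_i\,|\,x_i]=0$ and $\E[z_i^2\,|\,x_i]\le1$. We call $f$ a
\emph{below-noise fit} if $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\eps$.

\subsection{A Master Theorem}

\begin{theorem}[Master theorem]\label{thm:master}
Let Assumption~\ref{ass:model} hold and let $\rho>0$. Suppose that every family
$f_1,\dots,f_N$ of bounded, centered, $1$-Lipschitz functions with $N\le e^Q$ satisfies
\begin{equation}\label{eq:rho}
 \E\max_{j\le N}\frac1n\sum_{i=1}^nz_if_j(x_i)\;\le\;\rho .
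\end{equation}
Then, on an event of probability at least $1-\delta$, every below-noise fit $f\in\cF$ has
$\Lip(f)>3\eps/(8\rho)$.
\end{theorem}

\begin{proof}
Put $L=3\eps/(8\rho)$ and $\cG=\{\tau\circ f_w:\Lip(f_w)\le L\}$, which we may assume
nonempty. Truncation increases neither the loss, nor Lipschitz constants, nor uniform
distances. So it suffices to show that
\[
 Z\coloneqq\sup_{f\in\cG}\Big(\sigma^2-\frac1n\sum_i(f(x_i)-y_i)^2\Big)<\eps
\]
with probability at least $1-\delta$. The variable $Z$ is measurable because $\cG$ is
separable in the uniform norm.

By comparing volumes, a maximal $\eps/(16J)$-separated subset of $\{w:\Lip(f_w)\le L\}$
has at most $(1+32WJ/\eps)^p\le e^Q$ points. It gives a subset of $\cG$ that is
$\eps/16$-dense in the uniform norm. We have
$(f(x_i)-y_i)^2\ge z_i^2-2z_if(x_i)+2z_ig(x_i)$ and $\E z_ig(x_i)=0$. Replacing $f$ by a
net point $f'$, and writing $f'=\mu(f')+(f'-\mu(f'))$, we get
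\[
 \E Z\le2\,\E\sup_{f\in\cG}\frac1n\sum_iz_if(x_i)
 \le2\Big(\frac{\eps}{16}+\E\Big|\frac1n\sum_iz_i\Big|+L\rho\Big)\le\frac{29}{32}\,\eps,
\]
since $n^{-1/2}\le\eps/64$. Changing one observation changes $Z$ by at most $4/n$. Hence
$\Prob[Z\ge\E Z+\eps/16]\le e^{-n\eps^2/2048}\le\delta$.
\end{proof}

\section{A Law of Robustness under a Variance Bound}\label{sec:var}

Under a variance bound there is no useful estimate of $\log\E e^{\beta zf(x)}$.
Lemma~\ref{lem:quenched} replaces it by an estimate in which the expectation stands
outside the logarithm. In the three lemmas of this section, we rescale $\R^d$ so that
\begin{equation}\label{eq:unit}
 \Var_\mu f\le1\qquad\text{for every bounded $1$-Lipschitz }f .
\end{equation}

\begin{lemma}[Maxima]\label{lem:max}
Under \eqref{eq:unit}, bounded $1$-Lipschitz functions $h_1,\dots,h_K$ satisfy
$\mu(\max_kh_k)\le1+\log_2\sum_k2^{\mu(h_k)}$.
\end{lemma}

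\begin{proof}
If $h,h'$ are centered and $1$-Lipschitz, then $\mu(\max(h,h'))=\mu(|h-h'|/2)\le1$,
because $(h-h')/2$ is also centered and $1$-Lipschitz. Without centering it follows that
\begin{equation}\label{eq:two}
 \mu(\max(h,h'))\le1+\max(\mu(h),\mu(h')).
\end{equation}
Subtract a common constant so that $\sum_k2^{\mu(h_k)}=1/2$, and put
$D_k=\lfloor-\mu(h_k)\rfloor\ge1$. Then $\sum_k2^{-D_k}\le1$, so by Kraft's theorem there
is a binary tree whose $k$-th leaf has depth $D_k$. Attach $h_k$ to this leaf, and to each
inner vertex the maximum over its children. By \eqref{eq:two} and induction from the
leaves, the function at a vertex of depth $D$ has mean at most $-D$. At the root this is
the claim.
\end{proof}

\begin{lemma}[Soft maxima]\label{lem:soft}
Assume \eqref{eq:unit}. Let $f_1,\dots,f_N$ be bounded, centered and $1$-Lipschitz, let
$\pi$ be a probability vector, and put $R(x)=2\log\sum_j\pi_je^{|f_j(x)|/2}$. Then
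$\mu\big((4+3R)^2\big)\le400$.
\end{lemma}

\begin{proof}
Draw $j_1,j_2,\dots$ independently from $\pi$ and set
$\Lambda(x)=\max_{k\ge1}\big(|f_{j_k}(x)|-2\log k\big)$. Since the $f_j$ are bounded, only
a bounded range of $k$ matters. As $\mu(|f_j|)\le1$, Lemma~\ref{lem:max} gives, for every
draw,
\[
 \mu(\Lambda)\le2+\log_2\sum_{k\ge1}k^{-2\log2}
 \le2+\log_2\Big(1+\frac1{2\log2-1}\Big)\le3.85 .
\]
Now fix $x$ and $s\in\R$, and put $V_j=e^{(|f_j(x)|-s)/2}$. At least $V_j-1$ positive
integers are smaller than $V_j$, so
\[
 \Prob[\Lambda(x)\le s]=\prod_{k\ge1}\big(1-\pi\{j:V_j>k\}\big)
 \le\exp\Big(1-\sum_j\pi_jV_j\Big)=\exp\big(1-e^{(R(x)-s)/2}\big).
\]
Thus $\Lambda(x)$ stochastically dominates $R(x)-2\log(1+\zeta)$, where $\zeta$ is a
standard exponential variable. By Jensen's inequality, $\E\Lambda(x)\ge R(x)-2\log2$.
Integrating in $x$ gives $0\le\mu(R)\le5.24$. Finally, $R$ is bounded and $1$-Lipschitz,
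so $\mu((4+3R)^2)\le19.72^2+9\le400$.
\end{proof}

\begin{lemma}[Expected log-partition function]\label{lem:quenched}
In the setting of Lemma~\ref{lem:soft}, let $x\sim\mu$, $|z|\le2$, $\E[z\,|\,x]=0$ and
$\E[z^2\,|\,x]\le1$. Then for $0\le\beta\le1/8$,
\[
 \E\log\sum_j\pi_je^{\beta zf_j(x)}\;\le\;200\,\beta^2 .
\]
\end{lemma}

\begin{proof}
Fix $x$ and omit it from the notation. For $|\theta|\le1/4$, let
$F(\theta)=\log\sum_j\pi_je^{\theta f_j}$ and $\pi^\theta_j=\pi_je^{\theta f_j-F(\theta)}$.
Jensen's inequality gives $\sum_j\pi_j|f_j|\le R$, and then $F(\theta)\ge-R/4$. Therefore
$\sum_j\pi_j^\theta e^{|f_j|/4}\le e^{3R/4}$. The function $u\mapsto(1+\log u)^2$ is
increasing and concave on $[1,\infty)$, so
\[
 F''(\theta)\le\sum_j\pi_j^\theta f_j^2\le16\sum_j\pi^\theta_j\big(1+|f_j|/4\big)^2
 \le(4+3R)^2 .
\]
Hence $F(\beta z)\le\beta z\sum_j\pi_jf_j+\frac12\beta^2z^2(4+3R)^2$. Take the expectation
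given $x$, and apply Lemma~\ref{lem:soft}.
\end{proof}

\begin{theorem}[Law of robustness under a variance bound]\label{thm:var}
Let Assumption~\ref{ass:model} hold, and let $\mu$ satisfy the $c$-variance bound for some
$c>0$. With probability at least $1-\delta$, every below-noise fit $f\in\cF$ has
\[
 \Lip(f)\;\ge\;\frac{\eps\sqrt{d/c}}{78\sqrt q+22\,q}\,.
\]
\end{theorem}

\begin{proof}
First assume \eqref{eq:unit}. For a family as in Theorem~\ref{thm:master}, put
$S_{i,j}=\sum_{l\le i}z_lf_j(x_l)$. Condition on the first $i-1$ observations and apply
Lemma~\ref{lem:quenched} with $\pi_j\propto e^{\beta S_{i-1,j}}$. This shows that
$\E\log\sum_je^{\beta S_{i,j}}$ grows by at most $200\beta^2$ at each step. It starts at
$\log N\le nq$, so
\[
 \E\max_j\frac{S_{n,j}}n\le\frac q\beta+200\beta\le29\sqrt q+8q
 \qquad\text{for }\ \frac1\beta=8+\sqrt{200/q}.
\]
Undoing the scaling, \eqref{eq:rho} holds with $\rho=\sqrt{c/d}\,(29\sqrt q+8q)$. Now apply
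Theorem~\ref{thm:master}.
\end{proof}

\begin{remark}[Comparison with exponential concentration]
Under $c$-exponential concentration, Theorem~\ref{thm:var} applies with $4c$. For $q\le64$
we have $2(78\sqrt q+22q)\le2^9\sqrt q$, so $\Lip(f)\ge2^{-9}\eps\sqrt{nd/(cQ)}$. This
contains Theorem~4.7 of \citet{Peter}. For larger $q$ we recover his Proposition~4.9 up to
an absolute factor. Our proof uses only the metric, so it is valid on any metric
probability space.
\end{remark}

\section{A Law of Robustness under Log-Concavity}\label{sec:lc}

We run one argument with an exponent $\gamma\in\{\frac12,1\}$. The case $\gamma=\frac12$
uses only published results, and the case $\gamma=1$ uses Fact~\ref{fact:new}(a). The
first step says that, for small $t$, only a small part of the spectrum of $A_t$ is large.

\begin{lemma}[Large eigenvalues]\label{lem:eig}
In Fact~\ref{fact:loc}, suppose that $\Cov(\mu)\preceq\Id$, and let $P_t$ be the spectral
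projection of $A_t$ for the interval $(3,\infty)$. There is an absolute constant
$c_0\in(0,1]$ such that
\[
 \E\Tr(P_tA_t)\;\le\;C\,d\,\exp(-c_0t^{-\gamma})\qquad\text{for all }t>0 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:eig}.
\end{proof}

Controlling all eigenvalues would force us to stop when $t^{-\gamma}\approx\log d$. The
next proof shows that large eigenvalues of total size $O(q)$ are harmless. We can
therefore continue until $t^{-\gamma}\approx\log(e+d/q)$.

\begin{proposition}[Bias of a selected function]\label{prop:info}
Let $\mu$ be log-concave with compact support and $\Cov(\mu)\preceq\Id$. Let $X\sim\mu$,
let $U$ be a random variable with finitely many values, and let each $f_u$ be bounded,
centered and $1$-Lipschitz. Then for every $q>0$, with $\ell=\log(e+d/q)$,
\[
 \E f_U(X)\;\le\;C\,\ell^{1/(2\gamma)}\sqrt{I(X;U)+q}\,.
\]
\end{proposition}

\begin{proof}
Put $h=I(X;U)$ and $T=(c_0/(2\ell))^{1/\gamma}\le1$. In Fact~\ref{fact:loc}, take $B$
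independent of $(X,U)$. Then $U$ and $Y_T$ are independent given $X$, so the chain rule
gives
\begin{equation}\label{eq:chain}
 h=I(U;Y_T)+I(X;U\,|\,Y_T),\qquad I(U;Y_T)=I(X;Y_T)-I(X;Y_T\,|\,U).
\end{equation}

\emph{Step 1: the fluctuation left at time $T$.} Apply Fact~\ref{fact:strong}(a) with
$\nu=\mu_T$ and with $\nu'$ the law of $X$ given $(Y_T,U)$. By Jensen's inequality and
\eqref{eq:chain},
\begin{equation}\label{eq:end}
 \E\big[f_U(X)-\mu_T(f_U)\big]\le\sqrt{2I(X;U\,|\,Y_T)/T}\le C\ell^{1/(2\gamma)}\sqrt h .
\end{equation}

\emph{Step 2: the drift caused by $U$.} Define
\[
 v_t^u=\Cov_{\mu_t}(f_u(x),x),\qquad b_t=\E[X\,|\,Y_t,U]-a_t .
\]
Since $\mu(f_u)=0$ and $d\widetilde B_t=dB_t+(X-a_t)\,dt$, we have
\[
 \mu_T(f_u)=\int_0^T\inner{v_t^u}{dB_t}+\int_0^T\inner{v_t^u}{X-a_t}\,dt .
\]
Here we have added $(X,U)$ to the filtration at time $0$. This does not change the
stochastic integral, whose integrand is bounded and continuous. The process $B$ is a
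Brownian motion in the larger filtration, so the first integral has mean zero given
$(X,U)$. As $v_t^U$ is a function of $(Y_t,U)$, we obtain
\begin{equation}\label{eq:drift}
 \E\,\mu_T(f_U)=\int_0^T\E\inner{v_t^U}{b_t}\,dt .
\end{equation}
By orthogonality, $\E\norm{b_t}^2=\E\norm{X-a_t}^2-\E\norm{X-\E[X\,|\,Y_t,U]}^2$. We apply
Fact~\ref{fact:immse} both unconditionally and given $U$, and use \eqref{eq:chain}. This
yields
\begin{equation}\label{eq:energy}
 \E\norm{b_t}^2\le d,\qquad\int_0^T\E\norm{b_t}^2\,dt=2I(U;Y_T)\le2h .
\end{equation}

\emph{Step 3: splitting the spectrum.} For every $\theta\in\R^d$, the Cauchy--Schwarz
inequality and Fact~\ref{fact:strong}(a) give
$\inner{v_t^u}\theta^2\le\inner{A_t\theta}\theta/t$. Hence
$\norm{(\Id-P_t)v_t^u}\le\sqrt{3/t}$ and $\norm{P_tv_t^u}\le1/t$. Since $P_t$ is a function
of $Y_t$, conditional Jensen gives
$\E\norm{P_tb_t}^2\le\E\norm{P_t(X-a_t)}^2=\E\Tr(P_tA_t)$. So \eqref{eq:drift} is at most
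\[
 \int_0^T\sqrt{\frac3t\,\E\norm{b_t}^2}\;dt+\int_0^T\sqrt{\E\Tr(P_tA_t)}\;\frac{dt}t .
\]
Split the first integral at $t_0=\min(T,q/d)$. By \eqref{eq:energy} and Cauchy--Schwarz,
it is at most
\[
 2\sqrt{3dt_0}+\sqrt{6h\log(T/t_0)}\le2\sqrt{3q}+\sqrt{6h\ell}\,.
\]
For $t\le T$ we have $c_0t^{-\gamma}\ge\ell+c_0t^{-\gamma}/2$, and also $de^{-\ell}\le q$.
By Lemma~\ref{lem:eig}, the second integral is at most
\[
 C\sqrt q\int_0^1e^{-c_0t^{-\gamma}/4}\,\frac{dt}t\le C\sqrt q\,.
\]
Adding \eqref{eq:end} completes the proof.
\end{proof}

\begin{theorem}[Law of robustness for log-concave covariates]\label{thm:lc}
Let Assumption~\ref{ass:model} hold, and let $\mu$ be log-concave with
$\norm{\Cov(\mu)}_\op\le\kappa/d$. Let $q$ and $\ell$ be as in \eqref{eq:Q}. With
probability at least $1-\delta$, every below-noise fit $f\in\cF$ has
\[
 \Lip(f)\;\ge\;\frac\eps{C\,\Theta}\sqrt{\frac{nd}{\kappa\,Q}}\,,
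\]
where $C$ is absolute and one may take
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Theta=\ell$;
\item $\Theta=\sqrt\ell$, using Fact~\ref{fact:new}(a);
\item $\Theta=\sqrt{\min\{1+q,\ell\}}$, using both parts of Fact~\ref{fact:new}.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $\Cov(\mu)\preceq\Id$, and take a family as in Theorem~\ref{thm:master}.
Let $y_i'$ be a conditionally independent copy of $y_i$ given $x_i$, and let $s_i$ be
independent uniform signs. Jensen's inequality, symmetry and the contraction principle
give
\[
 \E\max_j\sum_iz_if_j(x_i)\le\E\max_j\sum_is_i(y_i-y_i')f_j(x_i)
 \le2\,\E\max_j\sum_is_if_j(x_i).
\]
Fix the signs, and let $U$ be the least index attaining the last maximum. Since the $x_i$
are independent,
\[
 \sum_iI(x_i;U)\le I(x_1,\dots,x_n;U)\le\log N\le nq .
\]
Suppose that $\mu$ has compact support. Apply Proposition~\ref{prop:info} to $(x_i,U)$ and
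the functions $s_if_u$. By concavity of the square root,
\[
 \E\max_j\frac1n\sum_is_if_j(x_i)
 \le\frac{C\ell^{1/(2\gamma)}}n\sum_i\sqrt{I(x_i;U)+q}\le C\ell^{1/(2\gamma)}\sqrt{2q}\,.
\]
For general $\mu$, condition on balls of growing radius and recenter the $f_j$. The
conditioned measures are log-concave and converge to $\mu$ in total variation, and their
covariances converge too. Since the $f_j$ are bounded, the bound
$C\ell^{1/(2\gamma)}\sqrt{2q}$ passes to the limit.

Undoing the scaling, \eqref{eq:rho} holds with
$\rho=C\ell^{1/(2\gamma)}\sqrt{\kappa q/d}$. Theorem~\ref{thm:master} gives (i) for
$\gamma=\frac12$ and (ii) for $\gamma=1$. By Fact~\ref{fact:new}(b) and an affine change of
variables, $\mu$ satisfies the $C\kappa$-variance bound. Theorem~\ref{thm:var} then allows
$\Theta=\sqrt{1+q}$. Using whichever of the two deterministic thresholds is larger proves
(iii).
\end{proof}

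\begin{corollary}[Smooth fits need complexity $nd$]\label{cor:nd}
For every $L>0$ there is $a>0$, depending only on $L\sqrt\kappa/\eps$, with the following
property. In the setting of Theorem~\ref{thm:lc}, if $Q\le a\,nd$, then with probability
at least $1-\delta$ the class $\cF$ contains no $L$-Lipschitz below-noise fit.
\end{corollary}

\begin{proof}
With $u=Q/(nd)$, the threshold in part (i) is $\eps/(C\sqrt{\kappa u}\,\log(e+1/u))$. It
tends to infinity as $u\to0$.
\end{proof}

We turn to optimality. The first construction matches Theorem~\ref{thm:lc}(iii) in its
dependence on $\eps$, $d$ and $q$.

\begin{proposition}[Sharpness for log-concave covariates]\label{prop:exp}
For every $\alpha\ge1$ there is $C_\alpha$ such that the following holds whenever
$C_\alpha\le q\le d$, $n\le d^\alpha$ and $n^{-1/2}\le\eps\le1$. Let $\sqrt d\,x_i$ have
independent standard exponential coordinates, so that $\kappa=1$. Let the labels be
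independent uniform signs, so that $\sigma^2=1$. Then there is a parametrized class $\cF$
with $Q=qn$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every $f\in\cF$ has $\Lip(f)\le C_\alpha\,\eps\sqrt{d/(q\min\{q,\ell\})}$;
\item with probability at least $1-3/n$, some $f\in\cF$ is a below-noise fit.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

The second construction shows that Corollary~\ref{cor:nd} fails if log-concavity is
weakened to a Poincar\'e inequality.

\begin{proposition}[Sharpness under a Poincar\'e inequality]\label{prop:torus}
Let $k\ge k_0$ be a multiple of $6$, and let $d\ge2k^2$. There is a probability measure
$\mu$ on $\R^d$ with mean zero, $\Cov(\mu)=\Id/d$ and $C_P(\mu)\le C/d$, and for every $n$
there is a class $\cF$ with an $(n(k+1),\,1001,\,2\pi)$-parametrization, such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
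\item every $f\in\cF$ has $\Lip(f)\le1000\sqrt{d/2}\,/k$;
\item with probability at least $1-n^2e^{-k}$ over $x_1,\dots,x_n\sim\mu$, every label
vector in $[-1,1]^n$ is interpolated exactly by some $f\in\cF$.
\end{enumerate}
For $d=2k^2$, this is $1000$-Lipschitz interpolation with at most $n\sqrt d$ parameters.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:torus}.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:var}]
Fix $\eps$ and $\alpha$, and let $n\le d^\alpha$. Proposition~\ref{prop:torus} has
$q\asymp k$, so it attains the order $\sqrt d/q$ for $\log d\lesssim q\le\sqrt d$. For
$1\lesssim q\lesssim\log d$ we have $\min\{q,\ell\}\asymp q$. In that range
Proposition~\ref{prop:exp} attains the same order, and its covariates have $C_P\le4/d$
\citep{BL}.
\end{remark}

\section{Discussion and Open Problems}

For the law of robustness, a variance bound, exponential concentration and a Poincar\'e
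inequality have the same worst-case rate in the range $1\lesssim q\le\sqrt d$. Each forces
complexity $n\sqrt d$ for a smooth fit, and none forces more. Log-concavity forces $nd$,
as Gaussian concentration does. By Proposition~\ref{prop:torus}, this cannot be deduced
from the Poincar\'e constant of the covariates. We leave two questions open.

\begin{enumerate}[itemsep=2pt]
\item \emph{Very large samples.} Proposition~\ref{prop:exp} assumes that $n$ is polynomial
in $d$. Can \eqref{eq:sharp} be improved when $\log n$ is much larger than both $q$ and
$\log d$?
\item \emph{Dependent observations.} Both of our proofs use independence. Do
Theorems~\ref{thm:var} and~\ref{thm:lc} extend to the Markov and mixing covariates of
\citet{PeterMod}?
\end{enumerate}

\appendix

\section{Large Eigenvalues along Stochastic Localization}\label{app:eig}

This appendix proves Lemma~\ref{lem:eig}. The third-moment estimate for $\gamma=\frac12$,
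and the use of test functions that are exponential below a moving threshold and quadratic
above it, are due to \citet{Guan}.

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Let $\lambda_1,\dots,\lambda_d\in(0,1/t]$ be the eigenvalues of $A_t$. Let
$\bar x_1,\dots,\bar x_d$ be the coordinates of $x-a_t$ in a corresponding orthonormal
eigenbasis, and put $\xi_{ijk}=\mu_t(\bar x_i\bar x_j\bar x_k)$.

\emph{Step 1: third moments.} We claim that for every $i$,
\begin{equation}\label{eq:third}
 S_i\coloneqq\sum_{j,k:\ \lambda_j,\lambda_k\le\lambda_i}\xi_{ijk}^2
 \;\le\;8\,t^{\gamma-1}\lambda_i^{2+\gamma}.
\end{equation}
For $\gamma=1$, apply Fact~\ref{fact:new}(a) to the vector
$(\bar x_j/\sqrt{\lambda_j})_j$. It gives
$\sum_{j,k}\xi_{ijk}^2/(\lambda_i\lambda_j\lambda_k)\le8$, and the claim follows.

For $\gamma=\frac12$, let $G=\sum\xi_{ijk}\bar x_j\bar x_k$, summed over the same pairs as
$S_i$. By Pr\'ekopa's theorem, the marginal of $\mu_t$ on the coordinates with
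$\lambda_j\le\lambda_i$ is $t$-strongly log-concave. By Fact~\ref{fact:strong}(b), its
Poincar\'e constant is at most $\sqrt{\lambda_i/t}$. Also
$\mu_t(\norm{\nabla G}^2)\le4\lambda_iS_i$. Therefore
$S_i^2=\mu_t(\bar x_iG)^2\le\lambda_i\Var_{\mu_t}G\le4t^{-1/2}\lambda_i^{5/2}S_i$, which
proves \eqref{eq:third}.

\emph{Step 2: the test function.} Fix $T>0$, and put $C_1=10368$ and
$\beta=1/(8C_1T^\gamma)$. We show that $\E\Tr(P_TA_T)\le Cde^{-\beta/8}$. Since
$\E\Tr A_T\le d$, we may assume $\beta\ge1$. Let
\[
 \psi(s)=\begin{cases}e^s,&s\le0,\\1+s+s^2/2,&s\ge0.\end{cases}
\]
This function is $C^2$ and increasing, and $\psi''=\min(e^s,1)$ is nondecreasing and at
most $\psi$. For $0<t\le T$, define
\[
 \omega=(T/t)^{1/16},\qquad
 \varphi_t(\lambda)=\psi\big(\beta\omega^2(\lambda-2-\omega^{-1})\big),\qquad
 F(t)=\E\Tr\varphi_t(A_t).
\]
Writing $s$ for the argument of $\psi$, we compute
\begin{equation}\label{eq:time}
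 \partial_t\varphi_t(\lambda)=-\frac{\psi'(s)\,(s+\beta\omega/2)}{8t}
 \le\frac{e^{-\beta\omega/2}}{8t}\,.
\end{equation}
Indeed, the derivative is positive only when $v=-(s+\beta\omega/2)>0$, and then it equals
$ve^{-v}e^{-\beta\omega/2}/(8t)$.

\emph{Step 3: a differential inequality.} By Fact~\ref{fact:loc} and It\^o's formula for
trace functions \citep[see][]{KL22}, the drift of $\Tr\varphi_t(A_t)$ is
\[
 \sum_i\partial_t\varphi_t(\lambda_i)-\sum_i\lambda_i^2\varphi_t'(\lambda_i)
 +\frac12\sum_{i,j,k}\xi_{ijk}^2\,
 \frac{\varphi_t'(\lambda_i)-\varphi_t'(\lambda_j)}{\lambda_i-\lambda_j}\,,
\]
where the quotient means $\varphi_t''(\lambda_i)$ if $\lambda_i=\lambda_j$. Because $\mu$
has compact support, the martingale part has a bounded integrand on every interval
$[t_1,T]$ with $t_1>0$. The middle term is nonpositive. The quotient is at most
$\varphi_t''(\max(\lambda_i,\lambda_j,\lambda_k))$. By the symmetry of $\xi$ and
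\eqref{eq:third}, the last term is thus at most
\[
 \frac32\sum_iS_i\,\varphi_t''(\lambda_i)
 \le12\,t^{\gamma-1}\sum_i\lambda_i^{2+\gamma}\varphi_t''(\lambda_i).
\]
If $\lambda\le6$, then
$\lambda^{2+\gamma}\varphi_t''(\lambda)\le216\,\beta^2\omega^4\varphi_t(\lambda)$. If
$6<\lambda\le1/t$, then $\lambda-2-\omega^{-1}\ge\lambda/2$, so
$\lambda^2\varphi_t''(\lambda)\le8\varphi_t(\lambda)$; moreover
$t^{\gamma-1}\lambda^\gamma\le1/t$. Together with \eqref{eq:time}, this gives, for almost
every $t\le T$,
\[
 F'(t)\le\Big(\frac{96}t+2592\,\beta^2\omega^4t^{\gamma-1}\Big)F(t)
 +\frac{d\,e^{-\beta\omega/2}}{8t}\,.
\]
We have $\int_0^T2592\,\beta^2\omega^4t^{\gamma-1}dt
=2592\,\beta^2T^\gamma/(\gamma-\frac14)\le C_1\beta^2T^\gamma=\beta/8$. Gr\"onwall's
inequality on $[t_1,T]$, followed by the change of variable $t\mapsto\omega$, gives
\begin{equation}\label{eq:gronwall}
 F(T)\le e^{\beta/8}\Big((T/t_1)^{96}F(t_1)
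 +2d\int_1^\infty\omega^{1535}e^{-\beta\omega/2}\,d\omega\Big).
\end{equation}
Since $\beta\omega/2\ge\beta/4+\omega/4$, the integral is at most $Ce^{-\beta/4}$.

\emph{Step 4: the limit $t_1\to0$.} The entries of $A_t$ have bounded drift and diffusion
coefficients, and $A_0\preceq\Id$. By the exponential martingale inequality,
$\Prob[\norm{A_t}_\op>3/2]\le C_\mu e^{-c_\mu/t}$ for small $t$, with positive constants
depending on $\mu$. Outside this event, $\Tr\varphi_t(A_t)\le de^{-\beta\omega^2/2}$. On
it, $\Tr\varphi_t(A_t)$ is bounded by a polynomial in $1/t$. So $F(t_1)$ tends to zero
faster than any power of $t_1$, and \eqref{eq:gronwall} yields $F(T)\le Cde^{-\beta/8}$.

Finally, for $\lambda>3$ we have
$\varphi_T(\lambda)\ge1+\beta(\lambda-3)\ge\lambda/3$. Hence $\E\Tr(P_TA_T)\le3F(T)$, and
the lemma holds with $c_0=1/(64C_1)$.
\end{proof}

\section{Sharpness for Log-Concave Covariates}\label{app:exp}

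We encode a point by the positions of its largest coordinates in $k$ blocks, and colour
the codewords at random. The final scaling and the one-parameter indexing are as in
\citet[Proposition~4.8]{Peter}.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Work with standard exponential coordinates. We construct $M\le e^{3qn/4}$ functions with
values in $[-1,1]$ and Lipschitz constant at most $C_\alpha/\sqrt{q\min\{q,\ell\}}$, one of
which interpolates the sample with probability at least $1-3/n$.

This suffices. Rescale the covariates by $d^{-1/2}$ and multiply the functions by
$1-\sqrt{1-\eps}\le\eps$. Then (i) holds, and an interpolant becomes a function with loss
exactly $1-\eps$. Index the functions by equally spaced points of $[0,1]$. This is a
$(1,J,1)$-parametrization for any $J\ge2M$. The choice $J=\eps e^{qn}/48$ is allowed,
because $\eps\ge n^{-1/2}$ and we may assume $q\ge20$. It gives $Q=qn$.

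We may also assume that $\lambda\coloneqq\log(d/q)\ge16$. For larger $q$, use the functions
built for $e^{-16}d$, which costs an absolute factor in the Lipschitz bound.

\emph{Parameters.} Put
\[
 k=\Big\lceil\frac{q+3\alpha\log d}\lambda\Big\rceil,\qquad m=\lfloor d/k\rfloor,\qquad
 \Delta=q/8,\qquad D=3^ke^{2\Delta}.
\]
Since $\log d=\lambda+\log q$, once $q$ is large in terms of $\alpha$ we have
\begin{equation}\label{eq:k}
 k\le3\alpha+1+2q/\lambda\le q/4 .
\end{equation}
It follows that $16D\le e^{3q/4}$ and $m\ge d/q$. Hence
$m^k\ge e^{k\lambda}\ge e^qd^{3\alpha}\ge Dn^3$.

\emph{Few near-maximizers.} Arrange $km$ of the coordinates in $k$ blocks of length $m$.
For $a\in[m]^k$, let $s_a(x)=\sum_{b\le k}x^{(b,a_b)}$. This function is
$\sqrt k$-Lipschitz. Let $s_*=\max_as_a$, and let $a(x)$ be the maximizer, which is almost
surely unique and is uniform on $[m]^k$. Put $N(x)=\{a:s_a(x)>s_*(x)-\Delta\}$. Then
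\[
 |N(x)|\le\sum_ae^{2(s_a(x)-s_*(x)+\Delta)}=e^{2\Delta}\prod_{b\le k}Z_b,\qquad
 Z_b=\sum_{j\le m}e^{2(x^{(b,j)}-\max_{j'}x^{(b,j')})}.
\]
The $Z_b$ are independent. Each is distributed as $\sum_j(V_{(1)}/V_{(j)})^2$, where
$V_{(1)}\le\dots\le V_{(m)}$ are uniform order statistics. For $j\ge2$, the ratio
$V_{(1)}/V_{(j)}$ has the law of the minimum of $j-1$ uniform variables. So for all
$j\ge1$ its fourth moment is $24/(j(j+1)(j+2)(j+3))\le24/(j(j+3))^2$. By Minkowski's
inequality,
\[
 (\E Z_b^2)^{1/2}\le\sqrt{24}\sum_{j\ge1}\frac1{j(j+3)}=\frac{11\sqrt{24}}{18}<3 .
\]
Thus $\E|N(x)|^2\le D^2$. Call the sample \emph{good} if $\sum_i|N(x_i)|\le2nD$ and
$a(x_i)\notin N(x_j)$ for all $i\ne j$. The first condition fails with probability at most
$1/n$, by Chebyshev's inequality. The second fails with probability at most
$n^2D/m^k\le1/n$.

\emph{A random function.} Let $S_{+1}$ and $S_{-1}$ be independent random subsets of
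$[m]^k$, each containing each point independently with probability $1/(2D)$. Define
\[
 F_S=\max\Big(s_*-\Delta,\ \max_{a\in S}s_a\Big),\qquad
 f=\frac{F_{S_{+1}}-F_{S_{-1}}}\Delta\,.
\]
Then $|f|\le1$ and $\Lip(f)\le2\sqrt k/\Delta=16\sqrt k/q$. By \eqref{eq:k} and
$\ell\le2\lambda$, this is at most $C_\alpha/\sqrt{q\min\{q,\ell\}}$.

We have $f(x_i)=y_i$ whenever $a(x_i)\in S_{y_i}$ and $N(x_i)\cap S_{-y_i}=\emptyset$. On a
good sample these requirements are compatible. They consist of $n$ inclusions and at most
$2nD$ exclusions, so they all hold with probability at least
\[
 (2D)^{-n}\Big(1-\frac1{2D}\Big)^{2nD}\ge(8D)^{-n}.
\]

\emph{The class.} Take $M=\lceil n(8D)^n\rceil\le(16D)^n\le e^{3qn/4}$ independent copies
of $f$. The probability, over the sample and the copies, that no copy interpolates is at
most $2/n+e^{-n}\le3/n$. By Fubini's theorem, some fixed choice of the copies satisfies the
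same bound.
\end{proof}

\section{Sharpness under a Poincar\'e Inequality}\label{app:torus}

A covariate will consist of $k$ independent points from one random coset of a subgroup of
a $k$-dimensional torus. The coset is described by $k$ parameters, and typical cosets are
far apart. The code ensures that functions of the coset are nevertheless concentrated.

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
Let $\T=\R/2\pi\mathbb Z$, and take $H$ from Fact~\ref{fact:code}. Its row and column sums
give $\norm H_\op^2\le18$. Let $G=H^\top\T^{k/2}$, a closed subgroup of $\T^k$. For
$w\in\T^k$ and $u=(u_1,\dots,u_k)\in(\T^{k/2})^k$, put
\[
 X(w,u)=\Big(e^{\mathrm i(w+H^\top u_j)_l}\Big)_{j,l\le k}\in\mathbb C^{k^2}=\R^{2k^2}.
\]
This map is $\sqrt{18}$-Lipschitz in $u$ and $\sqrt k$-Lipschitz in $w$. Take $w$ and $u$
independent and uniform. Let $\mu$ be the law of $\sqrt{2/d}\,X$, padded with $d-2k^2$
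independent $N(0,1/d)$ coordinates.

\emph{Covariance.} Averaging over $w$ shows that $\E X_{jl}=0$ and $\E X_{jl}X_{j'l'}=0$,
and that $\E X_{jl}\overline{X_{j'l'}}=0$ for $l\ne l'$. For $j\ne j'$, averaging over $u$
gives $\E X_{jl}\overline{X_{j'l}}=0$, because column $l$ of $H$ is nonzero. So $X$ has
real covariance $\Id/2$, and $\Cov(\mu)=\Id/d$.

\emph{Poincar\'e inequality.} Let $h$ be locally Lipschitz on $\R^{2k^2}$, and put
$\Gamma=h\circ X$ and $\bar\Gamma(w)=\E_u\Gamma(w,u)$. Every power of $\T$ has Poincar\'e
constant $1$, so
\[
 \E\,\Var[\Gamma\,|\,w]\le18\,\E|\nabla h|^2(X).
\]
The function $\bar\Gamma$ is invariant under translation by $G$. Its Fourier coefficients
therefore vanish outside $\{\xi\in\mathbb Z^k:H\xi=0\}$. Divide a nonzero $\xi$ in this set
by the largest power of $2$ dividing all its entries, and reduce modulo $2$. The result is
a nonzero codeword, so $\norm\xi^2\ge\delta_0k$. By Parseval's identity and Jensen's
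inequality,
\[
 \Var\,\bar\Gamma\le\frac{\E\norm{\nabla\bar\Gamma}^2}{\delta_0k}
 \le\frac{\E\norm{\nabla_w\Gamma}^2}{\delta_0k}\le\frac{\E|\nabla h|^2(X)}{\delta_0}\,.
\]
Hence the law of $X$ has Poincar\'e constant at most $18+1/\delta_0$. Scaling, and applying
the Efron--Stein inequality to the two independent blocks of coordinates, gives
$C_P(\mu)\le(37+2/\delta_0)/d$.

\emph{Typical cosets are far apart.} Put $r=\pi\sqrt k/1000$. The image under $H^\top$ of
the grid in $\T^{k/2}$ with $3000$ points per coordinate is $r$-dense in $G$. So the
$r$-neighbourhood of $G$ is covered by $3000^{k/2}$ balls of radius $2r$. The unit ball of
$\R^k$ has volume at most $(2\pi e/k)^{k/2}$. The neighbourhood thus has Haar measure at
most
\[
 \Big(\frac{\sqrt{3000}\,\sqrt{2\pi e}}{1000}\Big)^k\le e^{-k}.
\]
Let $K_w$ be the range of $X(w,\cdot)$. A chord of the unit circle has at least $2/\pi$
times the length of the shorter arc, so
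\[
 \dist(K_w,K_{w'})\ge\frac2\pi\sqrt k\,\dist(w-w',G).
\]
Let $w_1,\dots,w_n$ be the values of $w$ that generate the sample. With probability at
least $1-n^2e^{-k}$, we have
\begin{equation}\label{eq:sep}
 \dist(K_{w_i},K_{w_j})\ge k/500\qquad\text{for all }i\ne j .
\end{equation}

\emph{The class.} For $x\in\R^d$, let $\tilde x$ be $\sqrt{d/2}$ times its first $2k^2$
coordinates. For $v_1,\dots,v_n\in[0,2\pi]^k$ and $b\in[-1,1]^n$, define
\[
 f_{v,b}(x)=\tau\Big(\max_{i\le n}\Big(b_i-\frac{1000}k\dist(\tilde x,K_{v_i})\Big)\Big).
\]
This function satisfies (i). The Hausdorff distance between $K_w$ and $K_{w'}$ is at most
$k\norm{w-w'}_\infty$. With the supremum norm on the $n(k+1)$ parameters, we may therefore
take $W=2\pi$ and $J=1001$.

Given labels $y\in[-1,1]^n$, choose $v_i=w_i$ and $b=y$. At the point $x_i$, the $i$-th
term of the maximum equals $y_i$, because $\tilde x_i\in K_{w_i}$. By \eqref{eq:sep}, every
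other term is at most $1-2=-1$. Hence $f_{v,b}(x_i)=y_i$, which proves (ii).
\end{proof}

\end{document}
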